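# When Does the Adversarial Loss Stop Increasing? A Sharp Threshold, a Frequency Law, and Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Standard Training* (ST) of separable logistic regression, *Gradient Descent* (GD) with any constant step size has a phase transition time, after which the loss is monotone. Feng and Paudice recently gave one-sample datasets on which $\ell_\infty$ *Adversarial Training* (AT) has no such time. We ask which datasets have one, and how often the loss increases on the others. We answer both questions for every $\ell_p$ attack and almost every robustly separable dataset, in terms of a ratio $R$ computed from the dual of the robust max-margin problem. For every step size $\eta$ and every initialization: (i) the phase transition time exists if and only if $R<1$; (ii) if $R>1$, the loss increases on a positive fraction of the steps, which does not depend on $\eta$ and is an explicit volume for $\ell_\infty$ attacks; (iii) for $\ell_\infty$ attacks, the curvature along the steps has weighted average $\frac2\eta\cdot\frac{R}{1+R}$, although the Hessian with the attack held fixed tends to zero.

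## 1 Introduction

Adversarial training (Madry et al., 2018) minimizes the worst-case loss over an $\ell_p$ ball around each sample. Linear logistic regression on separable data is a basic model for comparing its dynamics with those of ST. In ST, a large step size makes the loss oscillate, but only until a finite *phase transition time* (Wu et al., 2024). Feng and Paudice (2026, Theorem 4.2) showed that this can fail in AT. They constructed high-dimensional one-sample datasets on which the $\ell_\infty$-adversarial loss increases infinitely often.

Their construction does not say whether this behavior is exceptional, or whether the increases become rare as training proceeds. One might expect them to disappear, since the loss, the gradient and the Hessian all tend to zero. We show that the outcome is decided by a competition between the robust margin and the oscillation of the attack, and that the step size plays no part in it.

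### 1.1 Our Contributions

**Implicit Bias of the Attack.** Under $\ell_\infty$ and $\ell_1$ attacks the classifier converges in direction, but the attack may keep switching. We find the joint limiting distribution of the attack and the weights that drive it (Theorem 3.1). For $\ell_\infty$ attacks, the weights of the features that the robust classifier ignores, multiplied by $t$, become uniformly distributed in an explicit box.

**A Sharp Threshold and a Frequency Law.** Our main result is Theorem 4.1. On every dataset with $R<1$, the loss eventually decreases at each step. On almost every dataset with $R>1$, it increases on a set of steps of positive density. We always have $R=0$ for $1<p<\infty$, while both regimes occur for $p=\infty$ and for $p=1$, already in the plane. The exceptional null set cannot be removed (Proposition 4.2).

**Sharpness along the Steps.** Feng and Paudice observed in neural networks that the sharpness, computed with the attack held fixed, falls far below $2/\eta$ while the loss keeps oscillating. In the linear model we compute the curvature that this measurement misses (Theorem 5.1). With sufficiently many non-robust features, it is close to $2/\eta$ on most steps, however small $\eta$ is.

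### 1.2 Related Works

**Adversarial Logistic Regression.** Charles et al. (2019) and Li et al. (2020) analyzed small step sizes. The closest work is Feng and Paudice (2026). Besides the example above, they proved directional convergence and an $\widetilde O(1/t)$ loss bound for all constant step sizes. Sign flips on non-robust features appear in Hayes (2020) for a linear loss and in Balcan et al. (2023) for best-response dynamics. To our knowledge, neither a criterion for eventual monotonicity nor the frequency of increases was known. Our first estimates adapt the moving comparison points of Feng and Paudice and the entropic dual viewpoint of Ji and Telgarsky (2021).

**Transition Times and Edge-of-Stability.** For ST, the length of the oscillatory phase was bounded by Wu et al. (2024), and the bounds were sharpened by Crawshaw and Liu (2026) and Wen et al. (2026). The edge-of-stability phenomenon (Cohen et al., 2021) has been studied through the curvature along a step by Ahn et al. (2022), Islamov et al. (2026) and Litman (2026). Litman shows that a weighted average of this curvature tends to $2/\eta$ when the squared steps are not summable. In our setting they are summable, and the limit depends on the data.

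**Oscillations at Kinks.** Bolte et al. (2020) proved that the oscillations of the subgradient method cancel on average, using limiting occupation measures. Counting loss increases requires identifying the whole measure. The limiting map that we obtain is known as sigma-delta modulation (Gray, 1987), error diffusion (Adler et al., 2017) or herding (Chen and Welling, 2016). Its reduction to a torus rotation, and its invariant tiles for intervals and acute simplices, come from that literature. We show that AT produces this map, and we derive the threshold from it.

## 2 Preliminaries

### 2.1 Adversarial Linear Logistic Regression

We absorb the labels into the samples $x_1,\dots,x_N\in\mathbb R^d$, with $d\ge2$. Fix $p\in[1,\infty]$ and a radius $c>0$. Let $B$ be the unit $\ell_p$ ball, let $\|w\|_*=\max_{s\in B}\langle s,w\rangle$, and let $\|\cdot\|$ be the Euclidean norm. The robust margins and the adversarial loss are
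$$m_i(w)=\langle x_i,w\rangle-c\|w\|_*,\qquad L(w)=\sum_{i=1}^N\ln\big(1+e^{-m_i(w)}\big).$$
For any $w_0\in\mathbb R^d$ and $\eta>0$, GD is
$$w_{t+1}=w_t+\eta\sum_i\lambda_{i,t}(x_i-cs_t),\qquad \lambda_{i,t}=\frac1{1+e^{m_i(w_t)}}.$$
Here $s_t$ is the subgradient of $\|\cdot\|_*$ at $w_t$ of least Euclidean norm, and $-cs_t$ is the attack. For $p=\infty$ this gives $s_t=\operatorname{Sign}(w_t)$ with $\operatorname{Sign}(0)=0$.

For $q$ in the probability simplex $\Delta$, write $x(q)=\sum_iq_ix_i$. Set $L_t=L(w_t)$ and
$$a_t=\eta\sum_i\lambda_{i,t},\qquad q_{i,t}=\frac{\eta\lambda_{i,t}}{a_t},\qquad g_t=x(q_t)-cs_t,$$
so that $w_{t+1}=w_t+a_tg_t$. The following assumption is in force throughout.

**Assumption 2.1.** The robust margin $\gamma=\max_{\|w\|=1}\min_im_i(w)$ is positive. We denote the maximizer by $u$.

### 2.2 The Oscillation Ratio

A *dual solution* is a pair $(q,s)\in\Delta\times B$ with $x(q)-cs=\gamma u$. Dual solutions exist, and each has $s$ in the face $F=\partial\|u\|_*$ of $B$ (Appendix A). This face describes the optimal attacks against $u$.

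**Definition 2.2.** Let $(q^*,\beta)$ be the unique dual solution that maximizes the entropy $H(q)=-\sum_iq_i\ln q_i$. Define
$$\kappa=\max_{s,s'\in F}\langle\beta-s,\ s'-\beta\rangle,\qquad R=\frac{c^2\kappa}{\gamma^2}.$$

For $s,s'\in F$ we have
$$\langle x(q^*)-cs,\ x(q^*)-cs'\rangle=\gamma^2-c^2\langle\beta-s,\ s'-\beta\rangle. \tag{1}$$
Thus $R<1$ says that any two optimal attacks give update directions at an acute angle. Maximizing over the vertices of $F$ gives the following values.

| Attack | Face $F$ | $\kappa$ |
|---|---|---|
| $p=\infty$ | cube on $\{j:u_j=0\}$ | $\sum_j(1-\beta_j^2)$ |
| $1<p<\infty$ | a point | $0$ |
| $p=1$ | simplex on $\arg\max_j\lvert u_j\rvert$ | sum of the two largest $\lvert\beta_j\rvert$, minus $\sum_j\beta_j^2$ |

**Definition 2.3.** The dataset is *nonresonant* if $\langle n,\beta\rangle$ is irrational for every $n\in\mathbb Z^d$ such that $\langle n,\cdot\rangle$ is not constant on $F$.

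Lebesgue-almost every robustly separable dataset is nonresonant and has $R\ne1$ (Lemma A.1).

Let $V=\operatorname{span}(F-F)$, let $\Pi$ be the orthogonal projection onto $V$, and let $J$ be the set of coordinates that are not constant on $F$. For $p=\infty$, $J=\{j:u_j=0\}$ is the set of *non-robust features*. For a deterministic sequence, $\zeta_t\Rightarrow\zeta$ means that $\frac1T\sum_{t<T}\delta_{\zeta_t}$ converges weakly to the law of $\zeta$.

## 3 Implicit Bias of the Attack

We first describe the trajectory at the scale of a single step.

**Theorem 3.1.** *For every $\eta>0$ and $w_0$, the following hold.*

*(i) On every dataset, $q_t\to q^*$, $\operatorname{dist}(s_t,F)\to0$, and $a_t\sim\eta L_t\sim1/(\gamma^2t)$.*

*(ii) On a nonresonant dataset,*
$$\Big(\frac{\gamma^2t}{c}\,\Pi w_t,\ s_t\Big)\Rightarrow\big(z,\sigma(z)\big).$$
*The law $\mu$ of $z$ depends only on $F$ and $\beta$. The point $\sigma(z)$ is the almost surely unique maximizer of $\langle\cdot,z\rangle$ over $F$, and $\mathbb E\,\sigma(z)=\beta$.*

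*(iii) If in addition $p=\infty$, then $\mu$ is uniform on $\prod_{j\in J}[\beta_j-1,\beta_j+1]$.*

So $\beta$ is the time average of $s_t$. The non-robust weights and the step length are both of order $1/t$, which is why the kinks of the loss remain relevant forever.

**Proof Overview of Theorem 3.1.** In a frame moving along $u$, GD is an approximate subgradient method for a convex function whose infimum is $H(q^*)$. Convergence of its last iterate gives (i). The rescaled vector $z_t=\Pi w_t/(ca_t)$ then satisfies
$$z_{t+1}=z_t+\beta-s_t+o(1).$$
Modulo the lattice generated by the differences of the vertices of $F$, this is a rotation, and nonresonance makes it uniquely ergodic. To lift the distribution from the torus to $V$, we trap $z_t$ near a compact set whose only lattice point is the origin. The proof is in Appendix B.

## 4 Optimization of Adversarial Logistic Regression

We measure progress by the normalized increment
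$$D_t=t\,\frac{L_{t+1}-L_t}{L_t}.$$
Since $L_t\sim1/(\eta\gamma^2t)$, a smooth decay would give $D_t\to-1$. To describe the actual behavior, define
$$h(z)=\max_{s\in F}\langle s-\beta,z\rangle,\qquad \xi(z,s)=h(z+\beta-s)-h(z).$$

**Theorem 4.1.** *For every $\eta>0$ and $w_0$, the following hold.*

*(i) (Monotone regime) On every dataset, $\limsup_tD_t\le R-1$. In particular, if $R<1$ then $L_{t+1}<L_t$ for all large $t$.*

*(ii) (Frequency law) On a nonresonant dataset, $\limsup_tD_t=R-1$ and*
$$D_t\Rightarrow-1+\frac{c^2}{\gamma^2}\,\xi(z,\sigma(z)),\qquad z\sim\mu.$$
*The frequency $\rho=\lim_T\frac1T\#\{t<T:L_{t+1}>L_t\}$ exists and does not depend on $\eta$ or $w_0$. It is positive if and only if $R>1$.*

*(iii) (Explicit form) If in addition $p=\infty$, then, with $U_j$ independent and uniform on $[0,1]$,*
$$\rho=\mathbb P\Big(\sum_{j\in J}\min\{U_j,\,1-|\beta_j|\}<\frac{(R-1)\gamma^2}{2c^2}\Big). \tag{2}$$

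*Consequently, for almost every robustly separable dataset, a phase transition time exists if and only if $R<1$.*

Formula (2) describes both the onset of the increases and their limit in high dimension. Put $k=|J|$, $b_j=1-|\beta_j|$ and $\tau=(R-1)\gamma^2/(2c^2)$. Just above the threshold, when $0<\tau\le\min_jb_j$, it gives exactly $\rho=\tau^k/k!$. For every $k\ge1$, with $\Phi$ the standard normal distribution function,
$$\Big|\rho-\Phi\Big(-\frac{\gamma^2}{c^2\varsigma}\Big)\Big|\le\frac1\varsigma,\qquad \varsigma^2=\sum_{j\in J}\Big(\frac43b_j^3-b_j^4\Big). \tag{3}$$
Suppose the $b_j$ are bounded below. Increases then begin to recur at $k\asymp\gamma^2/c^2$, and they take up nearly half of all steps once $k\gg1+\gamma^4/c^4$.

Two dimensions suffice to see the threshold. For $p=\infty$, take the single sample $(\gamma+c,\ c\alpha)$ with $\alpha\in(-1,1)$ irrational. Then
$$\rho=\tfrac12\big(1-\alpha^2-\gamma^2/c^2\big)_+. \tag{4}$$
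For $p=1$, the single sample $\frac{\gamma}{\sqrt2}(1,1)+c(\alpha,1-\alpha)$ with $\alpha\in(0,1)$ has $R=2\alpha(1-\alpha)c^2/\gamma^2$, which takes every positive value.

The next result shows that (4) fails at $\alpha=0$, so some arithmetic condition is needed.

**Proposition 4.2.** *Let $p=\infty$ and $0<\gamma<c$. The single sample $(\gamma+c,0)$ has $R=c^2/\gamma^2>1$, yet $D_t\to-1$ for every $\eta$ and $w_0$.*

Rounding the data can create resonances. Near almost every dataset, however, their effect is small.

**Proposition 4.3.** *For almost every robustly separable dataset $X$, the following holds. If $X^{(n)}\to X$, then the upper and lower frequencies of loss increases on $X^{(n)}$ both tend to $\rho(X)$. The $X^{(n)}$ may be resonant, and their step sizes and initializations are arbitrary.*

**Proof Overview of Theorem 4.1.** By convexity, the loss decreases whenever two consecutive update directions form an acute angle. Together with (1), this gives (i). For (ii), we show that a step gains $\gamma^2a_t$ in average margin along $u$ and loses $c^2a_t\xi(z_t,s_t)$ across the kinks. The function $\xi$ approaches its maximum $\kappa$ near $z=0$, where all the kinks meet. The lifting argument of Section 3 shows that every open set near this point is visited with positive frequency. Appendix C contains the proofs for this section.

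## 5 Sharpness in Adversarial Logistic Regression

With the attack held fixed, the Hessian at $w_t$ is
$$\sum_i\lambda_{i,t}(1-\lambda_{i,t})(x_i-cs_t)(x_i-cs_t)^\top.$$
By Theorem 3.1(i), its largest eigenvalue is $O(1/t)$. We compare it with the directional smoothness (Mishkin et al., 2024; Islamov et al., 2026),
$$S_t=\frac{L_{t+1}-L_t-\langle\partial L(w_t),w_{t+1}-w_t\rangle}{\frac12\|w_{t+1}-w_t\|^2},\qquad \partial L(w_t)=-\frac{a_t}{\eta}g_t.$$
The loss increases exactly when $S_t>2/\eta$.

**Theorem 5.1.** *Fix any $\eta>0$ and $w_0$. If $F$ is a point, and in particular if $1<p<\infty$, then $S_t\to0$. If $p=\infty$, the dataset is nonresonant and $J\ne\emptyset$, then*
$$\frac{\sum_{t<T}\|g_t\|^2S_t}{\sum_{t<T}\|g_t\|^2}\longrightarrow\frac2\eta\cdot\frac R{1+R}.$$
*In that case, for $0<\varepsilon\le1$, the steps with $\big|\frac\eta2S_t-\frac R{1+R}\big|>\varepsilon$ have upper density at most $48/(\varepsilon^2\kappa)$.*

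When $\kappa$ and $R$ are large, AT therefore stays near the edge of stability on most steps, while the fixed-attack sharpness vanishes. The threshold $R=1$ is the point where the average curvature equals $1/\eta$. The proof is in Appendix D.

## 6 Conclusion and Future Direction

For almost every robustly separable dataset, one ratio decides whether the adversarial loss eventually becomes monotone. When it does not, reducing the step size leaves the frequency of increases unchanged. Our results are asymptotic and do not bound the transition time when $R<1$. They also leave open the resonant datasets with $R>1$ and the boundary case $R=1$. A further question is whether a similar gap between fixed-attack and directional sharpness accounts for the oscillations seen in neural networks.

# Supplementary Materials

## A Background on the Dual Problem

The set $K=\{x(q)-cs:(q,s)\in\Delta\times B\}$ is compact and convex, and $\min_im_i(w)=\min_{g\in K}\langle g,w\rangle$. Its point $y$ of least norm satisfies $\langle g,y\rangle\ge\|y\|^2$ for all $g\in K$, and $\min_im_i(w)\le\langle y,w\rangle$ for all $w$. Hence $y=\gamma u$. So $u$ is unique and dual solutions exist. They form a compact convex set on which $q$ determines $s$, so the entropy maximizer is unique.

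Every dual solution satisfies $\gamma=\sum_iq_im_i(u)+c(\|u\|_*-\langle s,u\rangle)$. Therefore
$$s\in F,\qquad m_i(u)=\gamma\ \text{ whenever } q_i>0. \tag{5}$$
Also $u\perp V$, which gives (1).

Let $M=\max_{g\in K}\|g\|$. Each $m_i$ is $M$-Lipschitz, and every $g\in K$ satisfies
$$\langle g-\gamma u,u\rangle\ge0,\qquad\|g-\gamma u\|\le M. \tag{6}$$

**Lemma A.1.** *Outside a null subset of $\mathbb R^{Nd}$, every robustly separable dataset is nonresonant, has $R\neq1$, and has $s=\beta$ in all its dual solutions.*

*Proof.* This is immediate when $F$ is a point, so let $p\in\{1,\infty\}$. Call a dataset *bad* if some dual solution $(q,s)$, with $y=\gamma u$, satisfies one of the equations
$$\langle n,s\rangle=r\qquad\text{or}\qquad\|y\|^2=c^2\langle s-\sigma,\sigma'-s\rangle.$$
Here $n\in\mathbb Z^d$ is nonconstant on $F$, $r\in\mathbb Q$, and $\sigma,\sigma'$ are vertices of $F$.

Fix $F$, the equation, the support $I$ of $q$, and an index $i_0\in I$. There are countably many such choices. The equation defines a smooth manifold of dimension $d-1$ in $\operatorname{aff}F\times(V^\perp\setminus\{0\})$, since its derivative in $s$, or in $y$, does not vanish.

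By (5), the vectors $\delta_i=x_i-x_{i_0}$ for $i\in I$ lie in $y^\perp$. Moreover $x_{i_0}=y+cs-\sum_{i\in I}q_i\delta_i$. So the dataset is a polynomial function of $(s,y)$, $q$, the $\delta_i$, and the samples outside $I$. These parameters lie in a manifold of dimension
$$(d-1)+(|I|-1)+(|I|-1)(d-1)+(N-|I|)d=Nd-1.$$
Thus the bad datasets form a null set.

A dataset that is resonant or has $R=1$ is bad. If two dual solutions differ in a coordinate $s_j$, that coordinate is rational at some dual solution between them, so the dataset is bad as well. ∎

## B Proofs in Section 3

### B.1 Convergence of the dual weights

Write $A_t=\sum_{l<t}a_l$, $v_t=\langle u,w_t\rangle$ and $E_t=\sum_ie^{-m_i(w_t)}$. Then $a_t\le\eta\min\{N,E_t\}$, and $v_t$ is increasing by (6).

Fix a time $r$ and a point $\tilde w$. For $t\ge r$, put $y_t=w_t-\tilde w-\gamma(A_t-A_r)u$. Since $y_{t+1}=y_t+a_t(g_t-\gamma u)$, (6) gives
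$$\|y_{t+1}\|^2\le\|y_t\|^2+2a_t\langle g_t-\gamma u,\ w_t-\tilde w\rangle+M^2a_t^2. \tag{7}$$

**Lemma B.1.** *We have $A_t\to\infty$, $w_t/A_t\to\gamma u$, $E_t\to0$ and $\sum_ta_tE_t<\infty$.*

*Proof.* Let $m^+=\max\{0,\min_im_i(w_t)\}$. Since $\min_im_i(w_t)\le\gamma v_t$ and $v_t\ge v_0$, we have $m^+\le\gamma v_t+\gamma|v_0|$. Also $\sum_i\lambda_{i,t}\ge e^{-m^+}/2$, so $q_{i,t}\le2e^{-(m_i(w_t)-m^+)}$. Using $2xe^{-x}\le1$, we get
$$\langle g_t,w_t\rangle=\sum_iq_{i,t}m_i(w_t)\le m^++N.$$
Thus $\langle g_t-\gamma u,w_t\rangle\le N+\gamma|v_0|$. Summing (7) with $r=0$ and $\tilde w=0$, and using $a_t\le\eta N$, gives a constant $C_1$ with
$$\|w_t-\gamma A_tu\|^2\le\|w_0\|^2+C_1A_t.$$

If $A_t$ were bounded, then $w_t$ would be bounded and $a_t$ bounded below, a contradiction. Hence $A_t\to\infty$ and $w_t/A_t\to\gamma u$. Furthermore, for a constant $C_2$,
$$m_i(w_t)\ge\gamma^2A_t-M\sqrt{\|w_0\|^2+C_1A_t}\ge\gamma^2A_t/2-C_2.$$
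So $E_t=O(e^{-\gamma^2A_t/2})$. As $a_t$ is bounded, $\sum_t a_tE_t$ is at most a constant times $\int_0^\infty e^{-\gamma^2A/2}\,dA$. ∎

Define
$$f(w)=\ln\sum_ie^{-m_i(w)}+\gamma\langle u,w\rangle,\qquad G(q,s,w)=H(q)-\langle x(q)-cs-\gamma u,\ w\rangle.$$
Let $\hat q(w)\in\Delta$ be proportional to $(e^{-m_i(w)})_i$. Expanding the relative entropy gives the identity
$$f(w)-G(q,s,w)=\mathrm{KL}\big(q\,\|\,\hat q(w)\big)+c\big(\|w\|_*-\langle s,w\rangle\big). \tag{8}$$
Hence $f=\max_{(q,s)\in\Delta\times B}G$, and $f$ is $M$-Lipschitz by (6).

The function $G$ is continuous, affine in $w$, and concave on the compact convex set $\Delta\times B$. Its infimum over $w$ is $H(q)$ at a dual solution and $-\infty$ otherwise. The minimax theorem therefore gives $\inf f=H(q^*)=:H^*$.

**Lemma B.2.** *We have $f(w_t)\to H^*$.*

*Proof.* Since $e^{-m_i(w_t)}/(1+E_t)\le\lambda_{i,t}\le e^{-m_i(w_t)}$, we have
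$$\mathrm{KL}(q_t\,\|\,\hat q(w_t))\le\ln(1+E_t)\le E_t. \tag{9}$$
By (8) and (9), every $\tilde w$ satisfies
$$f(\tilde w)\ge G(q_t,s_t,\tilde w)\ge f(w_t)-E_t+\langle g_t-\gamma u,\ w_t-\tilde w\rangle.$$
Substituting into (7) and summing yields
$$2\sum_{t=r}^{T-1}a_t\big(f(w_t)-f(\tilde w)\big)\le\|w_r-\tilde w\|^2+\epsilon_r, \tag{10}$$
where $\epsilon_r=\sum_{t\ge r}(2a_tE_t+M^2a_t^2)\to0$ by Lemma B.1. Since $A_t\to\infty$ and $\tilde w$ is arbitrary, $\liminf_tf(w_t)=H^*$.

Suppose that $f(w_T)\ge H^*+3\delta$ for some $\delta>0$ and infinitely many $T$. For large such $T$, let $r\le r'$ be the last times before $T$ at which $f(w_t)\le H^*+\delta$ and $f(w_t)\le H^*+2\delta$, respectively. Both tend to infinity with $T$. A step changes $f$ by at most $M^2a_t$, so
$$\sum_{r'<t<T}a_t\ge\delta/M^2-a_{r'}.$$
Take $\tilde w=w_r$ in (10). Every difference $f(w_t)-f(w_r)$ on the left is nonnegative, and those with $t>r'$ are at least $\delta$. Hence $2\delta(\delta/M^2-a_{r'})\le\epsilon_r$, which fails for large $T$. ∎

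*Proof of Theorem 3.1(i).* Apply (8) to $(q^*,\beta)$, for which $G=H^*$. Lemma B.2 gives $\mathrm{KL}(q^*\|\hat q(w_t))\to0$. By (9) and Pinsker's inequality, $q_t\to q^*$.

Since $\langle s_t,w_t\rangle=\|w_t\|_*$ and $w_t/A_t\to\gamma u$, all limit points of $s_t$ lie in $F$. Consequently
$$g_t=\gamma u+c(\beta-s_t)+o(1),\qquad v_{t+1}-v_t\sim\gamma a_t. \tag{11}$$

As $E_t\to0$, we have $a_t\sim\eta E_t\sim\eta L_t$. Lemma B.2 says that $E_te^{\gamma v_t}\to e^{H^*}$. Therefore
$$e^{\gamma v_{t+1}}-e^{\gamma v_t}\sim\gamma^2a_te^{\gamma v_t}\to\eta\gamma^2e^{H^*}.$$
Summing gives $e^{\gamma v_t}\sim\eta\gamma^2e^{H^*}t$, so $E_t\sim1/(\eta\gamma^2t)$. ∎

### B.2 The limiting distribution

If $F$ is a point, parts (ii) and (iii) follow from (i). So let $p\in\{1,\infty\}$ and $\dim F\ge1$. The vectors $s_t$ take finitely many values, all rational. Hence for large $t$ they lie in a finite set $\mathcal A\subset F\cap\mathbb Q^d$ determined by $F$.

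In this subsection we assume that $\beta$ is in the relative interior of $F$. Nonresonance implies this, since it makes $\beta_j$ irrational for $j\in J$. For $p=1$, flip the signs of coordinates so that $F$ is the standard simplex on $J$. Let $\Gamma$ be the lattice generated by the differences of the vertices of $F$, and define $Z$ as follows.

- For $p=\infty$: $V=\mathbb R^J$, $\Gamma=2\mathbb Z^J$, and $Z=\prod_{j\in J}[\beta_j-1,\beta_j+1]$.
- For $p=1$: $V=\{z\in\mathbb R^J:\sum_jz_j=0\}$, $\Gamma=\mathbb Z^J\cap V$, and $Z=\{z\in V:z_j\ge\beta_j-1\text{ for all }j\in J\}$.

In both cases $Z$ is compact and
$$Z\cap\Gamma=\{0\}. \tag{12}$$
For $p=\infty$ this holds because $|\beta_j|<1$. For $p=1$ we have $\beta_j>0$, so a lattice point of $Z$ has nonnegative coordinates that sum to zero.

Call the law of a pair $(z,s)\in Z\times\mathcal A$ *$\beta$-stationary* if $s$ almost surely maximizes $\langle\cdot,z\rangle$ over $F$, and $z+\beta-s$ has the same law as $z$.

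**Lemma B.3.** *The sequence $z_t=\Pi w_t/(ca_t)$ is bounded and satisfies $z_{t+1}=z_t+\beta-s_t+o(1)$. Every weak limit of the empirical measures of $(z_t,s_t)$ is $\beta$-stationary.*

*Proof.* For large $t$, the vector $s_t$ maximizes $\langle\cdot,z_t\rangle$ over $F$. By (11) and Theorem 3.1(i),
$$z_{t+1}=\frac{a_t}{a_{t+1}}\big(z_t+\beta-s_t+o(1)\big),\qquad\frac{a_t}{a_{t+1}}\to1. \tag{13}$$
Fix $j\in J$. If $z_{t,j}<0$, then $s_{t,j}=-1$ for $p=\infty$ and $s_{t,j}=0$ for $p=1$. In either case $\beta_j-s_{t,j}\ge2\delta$ for a fixed $\delta>0$. So for large $t$, the coordinate $(\Pi w_t)_j$ gains at least $c\delta a_t$ whenever it is negative. Since $\sum_t a_t=\infty$, we have $z_{t,j}\ge0$ infinitely often.

Fix $\varepsilon>0$. For large $t$, (13) preserves the inequality $z_{t,j}\ge\beta_j-1-\varepsilon$:

- If $z_{t,j}\ge0$, then $z_{t+1,j}\ge\beta_j-1-o(1)$.
- If $\beta_j-1-\varepsilon\le z_{t,j}<0$, then $z_{t+1,j}\ge\beta_j-1-\varepsilon+2\delta-o(1)$.

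Thus $\liminf_tz_{t,j}\ge\beta_j-1$. For $p=\infty$, symmetry also gives $\limsup_tz_{t,j}\le\beta_j+1$. So $z_t$ is bounded, its limit points lie in $Z$, and (13) takes the stated form.

The maximizing property is closed and passes to weak limits. For continuous $\phi$, the time average of
$$\phi(z_t+\beta-s_t)-\phi(z_t)=\phi(z_{t+1})-\phi(z_t)+o(1)$$
tends to zero. This proves stationarity. ∎

**Lemma B.4.** *On a nonresonant dataset there is exactly one $\beta$-stationary law $\nu$. Under $\nu$, the maximizer $s=\sigma(z)$ is almost surely unique. The marginal $\mu$ of $z$ is absolutely continuous on $V$, with a positive constant density near $0$. For $p=\infty$ it is uniform on $Z$.*

*Proof.* Existence follows from Lemma B.3. Let $\nu$ be any $\beta$-stationary law.

*Ties have probability zero.* Form a Markov chain by taking $z^0\sim\mu$, drawing $s^l$ from $\nu(\cdot\mid z^l)$, and setting $z^{l+1}=z^l+\beta-s^l$. Each $z^l$ has law $\mu$. Let $n$ be the difference of two distinct vertices of $F$. It is an integer vector that is nonconstant on $F$. For $l\neq l'$,
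$$\langle n,z^l-z^{l'}\rangle\in(l-l')\langle n,\beta\rangle+\mathbb Q,$$
so this number is not zero. The events $\{\langle n,z^l\rangle=0\}$, $l\ge0$, are therefore disjoint and equally likely, hence null. Thus $s=\sigma(z)$ almost surely, and $\mu$ is invariant under $\Psi(z)=z+\beta-\sigma(z)$. At ties we define $\sigma$ by a fixed ordering of the vertices.

*Projection to the torus.* Let $\theta:V\to V/\Gamma$ be the quotient map. All vertices are congruent modulo $\Gamma$, so $\theta\circ\Psi=\theta+\alpha$, where $\alpha=\theta(\beta-\sigma_0)$ for any vertex $\sigma_0$.

The characters of $V/\Gamma$ are $e^{i\pi\langle n,z\rangle}$ for $p=\infty$ and $e^{2i\pi\langle n,z\rangle}$ for $p=1$, with $n\in\mathbb Z^J$. A character is nontrivial exactly when $n$ is nonconstant on $F$. By nonresonance, no nontrivial character equals $1$ at $\alpha$. By the Kronecker–Weyl theorem, every orbit of the rotation is dense and Haar measure is its only invariant probability measure.

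So $\theta_*\mu$ is Haar measure, and $\mu$ is absolutely continuous. For $p=\infty$, the set $Z$ is a fundamental domain up to a null set, so $\mu$ is uniform on it.

*Lifting.* By (12) and compactness, there is an open ball $O$ around $0$ on which $\theta$ is injective and for which $(O+\Gamma)\cap Z\subset O$. For Borel $C\subset O$ we get
$$\mu(C)=\mu(C+\Gamma)=\operatorname{Haar}(\theta(C)).$$
This gives the density near $0$ and determines $\mu$ on $O+\Gamma$.

Now let $C$ be a Borel set with $\theta(C)\subset\theta(O)+l\alpha$ for some $l\ge0$. Then $\Psi^{-l}C\subset O+\Gamma$, so $\mu(C)=\mu(\Psi^{-l}C)$ is determined too. These translates of $\theta(O)$ cover the torus, so $\mu$ is unique. ∎

*Proof of Theorem 3.1(ii) and (iii).* Lemmas B.3 and B.4 give $(z_t,s_t)\Rightarrow(z,\sigma(z))$, and $\gamma^2ta_t\to1$ by part (i). Stationarity gives $\mathbb E[\beta-\sigma(z)]=0$. ∎

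## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

**Part (i).** Convexity at $w_t$ and at $w_{t+1}$ gives
$$-\frac{a_t^2}{\eta}\|g_t\|^2\le L_{t+1}-L_t\le-\frac{a_ta_{t+1}}{\eta}\langle g_{t+1},g_t\rangle. \tag{14}$$
By Theorem 3.1(i), $ta_t^2/(\eta L_t)\to1/\gamma^2$ and $a_{t+1}\sim a_t$. By (1), (11) and $\operatorname{dist}(s_t,F)\to0$,
$$\liminf_t\langle g_{t+1},g_t\rangle\ge\gamma^2-c^2\kappa.$$
Hence $\limsup_tD_t\le R-1$.

If $F$ is a point, then $g_t\to\gamma u$, and (14) gives $D_t\to-1$. This proves (ii) and (iii) in that case, so assume $\dim F\ge1$ from now on.

**Part (ii).** Let $\delta_{i,t}=m_i(w_{t+1})-m_i(w_t)$, which is $O(a_t)$. The logarithm of $m\mapsto1/(1+e^m)$ is $1$-Lipschitz. By the mean value theorem and $q_t\to q^*$,
$$L_{t+1}-L_t=-\sum_i\lambda_{i,t}\big(\delta_{i,t}+O(a_t^2)\big)=-\frac{a_t}{\eta}\Big(\sum_iq_i^*\delta_{i,t}+o(a_t)\Big).$$
For large $t$ we have $s_t\in F$, and so
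$$\sum_iq_i^*m_i(w_t)=\gamma v_t-c\langle s_t-\beta,w_t\rangle=\gamma v_t-c^2a_th(z_t).$$
Taking differences, and using (11) and Lemma B.3, we obtain
$$\frac{\eta(L_{t+1}-L_t)}{a_t^2}=-\gamma^2+c^2\xi(z_t,s_t)+o(1). \tag{15}$$
This step needs only that $\beta$ lies in the relative interior of $F$. Since $\xi$ is continuous, Lemmas B.3 and B.4 give the stated limit law of $D_t$.

On the set where $\sigma(z)=\sigma$ and $\sigma(\Psi z)=\sigma'$,
$$\xi(z,\sigma)=\langle\sigma'-\sigma,z\rangle+\langle\sigma'-\beta,\beta-\sigma\rangle. \tag{16}$$
This is nonpositive if $\sigma=\sigma'$, and a nonconstant affine function of $z\in V$ otherwise. As $\mu$ is absolutely continuous, $\xi$ has no positive atom. So the frequency exists and equals
$$\rho=\nu(c^2\xi>\gamma^2).$$

It remains to show that $\operatorname{ess\,sup}\xi=\kappa$. The first term of (16) is nonpositive, so $\xi\le\kappa$. Conversely, $\kappa=h(\beta-\sigma)$ for some vertex $\sigma$. The points $z\in V$ with unique maximizer $\sigma$ form a nonempty open cone. By Lemma B.4, this cone meets every ball around $0$ in a set of positive $\mu$-measure. Finally, $\xi(z,\sigma)\to h(\beta-\sigma)=\kappa$ as $z\to0$.

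Thus the limit law of $D_t$ has essential supremum $R-1$. So $\rho>0$ exactly when $R>1$, and together with (i) we get $\limsup_tD_t=R-1$.

**Part (iii).** Here $h(z)=\sum_{j\in J}(|z_j|-\beta_jz_j)$. So $\xi=\sum_j\xi_j$, and the terms are independent by Theorem 3.1(iii). By symmetry assume $\beta_j\ge0$. Direct calculation gives
$$\xi_j=\begin{cases}|z_j-(1-\beta_j)|-z_j+\beta_j(1-\beta_j),&z_j>0,\\ 1-\beta_j^2-2|z_j|,&\beta_j-1\le z_j<0.\end{cases}$$
In both cases $\xi_j=1-\beta_j^2-2\min\{|z_j|,b_j\}$, where $b_j=1-|\beta_j|$. Since $\mathbb P(|z_j|\le r)=r$ for $0\le r\le b_j$, we may replace $|z_j|$ by $U_j$. Therefore $\xi$ has the law of $\kappa-2\sum_j\min\{U_j,b_j\}$, which proves (2).

The last assertion of the theorem follows from (i), (ii) and Lemma A.1. ∎

*Proof of (3).* In law, $\xi_j=2(b_j-U_j)_+-b_j^2$. This variable has mean zero, variance $\frac43b_j^3-b_j^4$, and absolute value at most $1$. The Berry–Esseen inequality bounds the Kolmogorov distance between $\xi/\varsigma$ and the standard normal law by $\sum_j\mathbb E|\xi_j|^3/\varsigma^3\le1/\varsigma$. ∎

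### C.2 Proof of Proposition 4.2

Here $u=\beta=(1,0)$ and $\kappa=1$. For large $t$ we have $w_{t,1}>0$, so the margin is $m_t=\gamma w_{t,1}-c|w_{t,2}|$. By Theorem 3.1(i), it suffices to show that $m_{t+1}-m_t\sim\gamma^2a_t$.

If $w_{t,2}$ is ever zero, it stays zero and we are done. Otherwise $|w_{t+1,2}|=\big||w_{t,2}|-ca_t\big|$ for all $t$. Put $\zeta_t=2|w_{t,2}|/(ca_t)-1\ge-1$. Since $\sum_t a_t=\infty$, we have $\zeta_t\le1$ infinitely often. At any large such time,
$$m_{t+1}-m_t=a_t(\gamma^2+c^2\zeta_t),\qquad1+\zeta_{t+1}=(1-\zeta_t)\frac{a_t}{a_{t+1}}. \tag{17}$$
If $\zeta_t\le-\gamma^2/c^2$, then $a_{t+1}\ge a_t$, so $\zeta_{t+1}\le1$. Otherwise $1-\zeta_t<1+\gamma^2/c^2<2$, and again $\zeta_{t+1}\le1$ for large $t$. So $\zeta_t\in[-1,1]$ and (17) holds for all large $t$.

From $a_t=\eta/(1+e^{m_t})$ we get
$$\frac{a_t}{a_{t+1}}=1+\Big(1-\frac{a_t}\eta\Big)\big(e^{m_{t+1}-m_t}-1\big)=1+a_t(\gamma^2+c^2\zeta_t)+O(a_t^2).$$
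Thus $\zeta_{t+1}=-\zeta_t+a_t\varphi(\zeta_t)+O(a_t^2)$, where $\varphi(\zeta)=(1-\zeta)(\gamma^2+c^2\zeta)$. Applying this twice gives
$$\zeta_{t+2}=\zeta_t-a_t\big(\varphi(\zeta_t)-\varphi(-\zeta_t)\big)+O(a_t^2)=\big(1-2(c^2-\gamma^2)a_t\big)\zeta_t+O(a_t^2).$$
Since $c>\gamma$ and $a_t\sim1/(\gamma^2t)$, we have $\zeta_t\to0$ along both parities. Now (17) gives the claim. ∎

### C.3 Proof of Proposition 4.3

For $1<p<\infty$ all frequencies are zero. Let $p\in\{1,\infty\}$, and take $X$ outside the null set of Lemma A.1. A superscript $(n)$ marks the objects attached to $X^{(n)}$.

The sets $K^{(n)}$ converge to $K$ in Hausdorff distance, so their points of least norm converge: $\gamma^{(n)}u^{(n)}\to\gamma u$. Limits of dual solutions are then dual solutions, so $\beta^{(n)}\to\beta$. For large $n$, the face $F^{(n)}$ is contained in $F$, because a vertex that is suboptimal at $u$ is suboptimal nearby. It also contains $\beta^{(n)}$, which lies in the relative interior of $F$ for large $n$. Hence $F^{(n)}=F$.

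If $F$ is a point, all frequencies are zero. Otherwise, choose horizons that attain the upper frequency for $X^{(n)}$, and let $\nu_n$ be a weak limit of the empirical measures along them. By Lemma B.3, $\nu_n$ is $\beta^{(n)}$-stationary. These laws have uniformly bounded supports, and each of their weak limits is $\beta$-stationary. So $\nu_n\to\nu$ by Lemma B.4.

Fix $\varepsilon>0$. The functions $\xi^{(n)}$ converge to $\xi$ uniformly on bounded sets. By (15), for large $n$ the upper frequency is at most $\nu_n(c^2\xi\ge\gamma^2-\varepsilon)$. Its limit superior is therefore at most $\nu(c^2\xi\ge\gamma^2-\varepsilon)$. This tends to $\rho(X)$ as $\varepsilon\to0$, since $\xi$ has no positive atom. The lower frequency is handled in the same way, using the open sets $\{c^2\xi>\gamma^2+\varepsilon\}$. ∎

## D Proof of Theorem 5.1

By the definition of $S_t$,
$$\frac\eta2S_t=1+\frac{\eta(L_{t+1}-L_t)}{a_t^2\|g_t\|^2}.$$
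If $F$ is a point, this tends to zero by (14).

In the second case, define
$$Y=\xi+\|s-\beta\|^2,\qquad Q=\frac{\gamma^2}{c^2}+\|s-\beta\|^2.$$
By (11), (15) and Lemmas B.3 and B.4, the bounded sequence $\big(\frac\eta2S_t,\ \|g_t\|^2/c^2\big)$ satisfies
$$\Big(\frac\eta2S_t,\ \frac{\|g_t\|^2}{c^2}\Big)\Rightarrow\Big(\frac YQ,\ Q\Big),\qquad(z,s)\sim\nu.$$
For $j\in J$, put $Q_j=(s_j-\beta_j)^2$ and $Y_j=\xi_j+Q_j$. These pairs are independent across $j$. We have $-b_j^2\le\xi_j\le1-\beta_j^2$ and $b_j^2\le Q_j\le(1+|\beta_j|)^2$, so $Y_j,Q_j\in[0,4]$. Since $s_j=\pm1$ has mean $\beta_j$ and $\mathbb E\xi_j=0$, both variables have mean $1-\beta_j^2$.

Hence $\mathbb EY=\kappa$ and $\mathbb EQ=\gamma^2/c^2+\kappa$. The weighted average of $\frac\eta2S_t$ therefore tends to
$$\omega:=\frac{\mathbb EY}{\mathbb EQ}=\frac R{1+R}.$$

For the concentration bound, note that $Y-\omega Q$ has mean zero and that $(Y_j-\omega Q_j)^2\le4(Y_j+Q_j)$. So $\operatorname{Var}(Y-\omega Q)\le8\kappa$. Likewise $\operatorname{Var}Q\le4\kappa$. By Chebyshev's inequality,
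$$\mathbb P\Big(\Big|\frac YQ-\omega\Big|\ge\varepsilon\Big)\le\mathbb P\Big(Q<\frac\kappa2\Big)+\mathbb P\Big(|Y-\omega Q|\ge\frac{\varepsilon\kappa}2\Big)\le\frac{16}\kappa+\frac{32}{\varepsilon^2\kappa}\le\frac{48}{\varepsilon^2\kappa}.$$
The portmanteau theorem transfers this bound to the upper density. ∎
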